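# Fair Representations Without Access to the Task: The Optimal Utility Cannot Be Approximated Within Any Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds data $X$ and a sensitive attribute $S$, and releases a representation $Y$ for a task $T$. Zamani, Changizi, Thobaben and Skoglund bound the largest utility $I(Y;T)$ under a parity constraint $I(Y;S)\le\epsilon$ and a compression constraint $I(Y;X)\le r$, using designs that read $T$ itself. We study the same trade-off for memoryless sources when the agent cannot read $T$.

We prove that the optimal utility per sample then has no computable approximation, even up to a multiplicative factor. Let $S$ and $X$ be independent uniform $m$-bit strings, and fix $\eta\in(0,1)$. No algorithm can tell the sources for which $m^{1-\eta}$ bits are attainable with $\epsilon=r=0$ from those for which every design attains at most $\frac25(\epsilon+r)+2^{-m^{1-\eta}}$ bits. In contrast, two samples decide whether the utility at $\epsilon=r=0$ is positive.

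The proof combines the undecidability of subgroup tests with two new results. The first shows that, for tasks close to an erasure channel, XOR-ing matched bits of the attribute and the data is optimal up to an extremely small error. The second turns an additive gap in utility into a multiplicative one.

## I. Introduction

We consider the scenario of [1]. The data $X$ may be a loan application, the attribute $S$ the applicant's group, and the task $T$ whether the loan will be repaid. The agent wants to publish a representation $Y$ that maximizes $I(Y;T)$ subject to $I(Y;S)\le\epsilon$ and $I(Y;X)\le r$.

In [1], the utility is bounded above by $\min\{H(T|S)+\epsilon,\ H(T|X)+r\}$. The lower bounds come from mechanisms $P_{Y|S,X,T}$ that take $T$ as an input. However, if $T$ is to be predicted, the agent does not have it. One would therefore like a formula for the best mechanism $P_{Y|S,X}$, or at least bounds that match within a logarithmic term or a constant factor. We show that, for the utility per sample of a memoryless source, no such bounds can be computed.

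### A. Prior work on fairness mechanism design

Fair representations were proposed in [2], and their trade-off with compression was studied variationally in [3]. Constructive designs were given for perfect parity in [4] and for bounded parity in [1]. They are applied to blocks of samples in [5]. These constructions rest on the strong functional representation lemma [6] and its extensions [7], applied to the task.

### B. Prior work on privacy mechanism design

Mechanisms that see only part of the source are studied in [7], [8], and with a rate constraint in [9]. Releasing information that is independent of several variables separately is the subject of [10], where the XOR construction is the basic example. For memoryless sources, a problem with one constraint involves two channels and is covered by the entropy characterization theory of [11, Ch. 15]. Our problem involves three.

### C. Prior work on computability

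That an information-theoretic limit can be uncomputable is not new. Capacity cannot be approximated for channels with memory [12], network coding is undecidable [13], and certain entanglement-assisted zero-error capacities are uncomputable [14]. The closest work is the recent series of results on memoryless networks; see [15] and its references. To our knowledge, these results neither cover the present problem nor give an unbounded multiplicative gap for a finite memoryless source. Our source of undecidability is the theorem behind the refutation of the Aldous–Lyons conjecture [16], [17].

### D. Contributions

- Section II recalls the tools, and Section III states the problem.
- Section IV gives the main result, Theorem 1: even the order of magnitude of the utility is uncomputable. Proposition 1 shows that its positivity is decidable.
- Theorem 2 is a converse against all encoders for tasks close to an erasure channel. Theorem 3 encodes subgroup tests in such tasks, and Theorem 4 amplifies the gap. These three theorems are proved in the appendices.

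## II. Preliminaries and Background

Logarithms are in base 2, and $h$ is the binary entropy function. For a random string $U$ of $N$ bits, we write $\Delta(U)=N-H(U)$.

A *subgroup test* consists of a finite set of generators, a finite set $\mathcal K$ of nonempty words in the generators and their inverses, and a function $\varphi$ from the subsets of $\mathcal K$ to $[0,1]\cap\mathbb Q$. This is the definition in [16] after averaging over the challenges. If $\sigma$ assigns a permutation of $\{1,\dots,n\}$ to each generator, let

$$\mathrm{val}(\sigma)=\frac1n\sum_{i=1}^n\varphi\big(\{w\in\mathcal K:\sigma(w)\text{ fixes }i\}\big).$$

The sofic value of the test is $\mathrm{val}=\sup_{n,\sigma}\mathrm{val}(\sigma)$.

**Lemma 1** ([16, Theorems 7.3 and 7.4], [17]). *No algorithm, given a subgroup test and a rational $\xi>0$, computes $\mathrm{val}$ to within $\xi$.*

**Lemma 2** (Marton [18]). *Any law $\mu$ and any product law $\nu$ on $j$ letters have a coupling in which the expected fraction of differing letters is at most $\sqrt{D(\mu\|\nu)/j}$.*

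The next lemma is the Friedgut–Kalai–Naor theorem [19] for biased bits. We include a proof for completeness.

**Lemma 3.** *Let $\lambda$ be an affine function of independent Bernoulli variables $x_b$ with means in $[\frac14,\frac12]$. Then some $u\in\{0,1\}\cup\{x_b,1-x_b\}_b$ satisfies $\mathbb E(\lambda-u)^2\le C\,\mathbb E\,\mathrm{dist}(\lambda,\{0,1\})^2$, where $C$ is an absolute constant.*

*Proof.* Let $z=\mathrm{dist}(\lambda,\{0,1\})$ and $e=\mathbb Ez^2$. We may assume that $e$ is small, since otherwise $u=0$ works. By the Bonami and Paley–Zygmund inequalities [20, Ch. 9], every polynomial $q$ of degree at most two satisfies

$$\Pr\big(|q|\ge\tfrac12\|q\|_2\big)\ge c>0. \tag{1}$$

Take $q=\lambda^2-\lambda$. Since $|q|\le z(1+z)$, Markov's inequality and (1) give $\|q\|_2^2\le Ce$. Hence the linear Fourier coefficients $c_b$ of $\lambda$ satisfy $\sum_{b\ne b'}c_b^2c_{b'}^2\le Ce$. All but the largest of them therefore have total square at most $C\sqrt e$, so $\|\lambda-u\|_2^2\le C\sqrt e$ for some $u$ in the list.

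Now apply (1) to $\lambda-u$. With probability at least $c/2$ we have $\frac12\|\lambda-u\|_2\le|\lambda-u|\le\frac12$, and in that case $|\lambda-u|=z$. Thus $e\ge\frac c8\|\lambda-u\|_2^2$. ∎

## III. Problem Formulation

A *source* is a law $P=P_{S,X,T}$ on finite alphabets. Algorithms receive it as a table of rational numbers. For $n$ independent samples, let

$$g_n(\epsilon,r)=\sup_{\substack{P_{Y|S^n,X^n}:\ I(Y;S^n)\le n\epsilon,\\ I(Y;X^n)\le nr}}\frac1nI(Y;T^n),\qquad G^r_\epsilon(P)=\sup_n g_n(\epsilon,r). \tag{2}$$

Here $T^n-(S^n,X^n)-Y$ is a Markov chain. By superadditivity, $G^r_\epsilon$ is also the limit of $g_n$.

**Remark 1.** Without the Markov chain, $g_1$ is the function studied in [1]. For $\epsilon,r>0$, random binning of $T^n$ shows that the limit is then $\min\{H(T),H(T|S)+\epsilon,H(T|X)+r\}$. The difficulty in (2) comes entirely from hiding $T$.

We call a source *uniform* if $S$ and $X$ are independent and uniform on $\{0,1\}^m$. For such a source, $G_0^0\le m$. Let $\pi$ be a perfect matching between the $mn$ bits of $S^n$ and those of $X^n$. The *matching representation* $Y_\pi$ lists the XOR of each matched pair. It is independent of $S^n$, and it is independent of $X^n$. Define

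$$\overline H=\inf_{n,\pi}\frac1nH(T^n|Y_\pi),\qquad \underline H=\inf_{n,Q}\frac1n\Big[H_Q(T^n)+\tfrac25\Delta_Q(S^n)+\tfrac25\Delta_Q(X^n)\Big]. \tag{3}$$

Here $Q$ is any law of $(S^n,X^n)$, and $T^n$ is the output of the memoryless channel $P_{T|S,X}$. Applying the definition of $\underline H$ to each posterior law given $Y$, we obtain

$$H(T)-\overline H\le G_0^0,\qquad G^r_\epsilon\le H(T)-\underline H+\tfrac25(\epsilon+r). \tag{4}$$

**Example 1.** Let $m=1$. Let $T$ show either $S$ or $X$, chosen by a fair coin, together with the coin. Then $g_1(0,0)=0$. With two samples, $Y=(S_1\oplus X_2,\ S_2\oplus X_1)$ attains $1/4$ bit per sample. Thus the way in which different samples are matched matters.

## IV. Main Results

**Theorem 1.** *Fix $\eta\in(0,1)$ and $m_0$. There is no algorithm that, given a uniform source with $m\ge m_0$, outputs "(i)" or "(ii)" and is correct whenever one of the following holds:*

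*(i) $G_0^0\ge m^{1-\eta}$;*

*(ii) $G^r_\epsilon\le\frac25(\epsilon+r)+2^{-m^{1-\eta}}$ for all $\epsilon,r\ge0$.*

**Corollary 1.** *Fix any $K\ge1$.*

*(a) For any fixed $\epsilon,r\ge0$, no algorithm outputs, for every source, a number $F$ with $F/K-K\le G^r_\epsilon\le KF+K$.*

*(b) For every computable function $n_0(P)$, there is a uniform source with $G_0^0\ge K$ and $g_n(0,0)\le1/K$ for all $n\le n_0(P)$.*

*Proof.* For large $m_0$, the number $F$ would separate (i) from (ii), which proves (a). The value $g_n(0,0)$ can be computed by a linear program over the vertices of the polytope of laws with the prescribed marginals. If (b) failed, then computing $\max_{n\le n_0(P)}g_n(0,0)$ to within $1/(4K)$ would separate (i) from (ii) for large $m_0$. ∎

In particular, no single-letter or finite-letter expression that can be evaluated by an algorithm gives the trade-off up to a constant factor. The next result shows that the exponentially small term in (ii) cannot be replaced by zero.

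**Proposition 1.** *For any source, $G_0^0=0$ if and only if $T-S-X$ or $T-X-S$ is a Markov chain. Otherwise $g_2(0,0)>0$.*

*Proof.* If $T-S-X$, then $I(Y;T^n)\le I(Y;S^n)=0$, and the other chain is symmetric. If neither chain holds, there are $t,t'$ for which $\alpha=P(t|S,X)-P(t|S)$ and $\beta=P(t'|S,X)-P(t'|X)$ are both nonzero random variables. Let $Y\in\{\pm1\}$ have conditional mean $\alpha(S_1,X_1)\beta(S_2,X_2)$. Since $\mathbb E[\alpha|S]=\mathbb E[\beta|X]=0$, the variable $Y$ has mean zero, is independent of $(S_1,S_2)$, and is independent of $(X_1,X_2)$. On the other hand, $\mathbb E[Y\mathbf 1\{T_1=t,T_2=t'\}]=\mathbb E\alpha^2\,\mathbb E\beta^2>0$. ∎

We now state the three results that give Theorem 1. A uniform source has a *$\tau$-perturbed erasure task* if $T=(\Omega,\Lambda(S,X))$, where $\Lambda$ is an $\mathbb F_2$-linear map determined by $\Omega$, and the following holds. There are random sets $\mathcal O\subseteq\mathcal O^+$ of the $2m$ coordinates such that:

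- $(\Omega,\mathcal O,\mathcal O^+)$ is independent of $(S,X)$;
- the pairs of membership indicators are independent across coordinates, with means $\frac12$ and $\frac12+\tau$;
- for every input $w$, the value $\Lambda w$ determines $w_{\mathcal O}$ and is determined by $w_{\mathcal O^+}$.

**Theorem 2.** *There are absolute constants $c,\tau_0>0$ such that every $\tau$-perturbed erasure task with $0<\tau\le\tau_0$ satisfies*

$$\overline H-m\,2^{-c\tau^{-1/4}}\le\underline H\le\overline H .$$

*Sketch of proof.* For the unperturbed erasure channel, matchings are optimal. We show that any law with a small excess $D$ in (3) agrees with a data-dependent matching outside a fraction $O(D\log^3(1/D))$ of the coordinates. The perturbation can gain only $O(\tau D\log^4(1/D))$ from these coordinates. This is less than the excess unless $D$ is extremely small. Appendix A gives the complete proof.

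**Theorem 3.** *From a subgroup test one can compute integers $m,M$ and rationals $\kappa,C',\delta_0>0$ with the following property. For each rational $\delta\in(0,\delta_0]$, one can compute a uniform source with a $\tau$-perturbed erasure task, $\tau\le C'\delta$, such that*

$$\Big|\overline H-H(T|S\oplus X)+\kappa\delta^M\big(\mathrm{val}-\varphi(\mathcal K)\big)\Big|\le C'\delta^{M+1}.$$

*Sketch of proof.* A matching that preserves bit positions is a tuple of permutations of the samples. The task shows rare parities, which become redundant when prescribed words in these permutations have fixed points. Appendix B gives the complete proof.

For a uniform source $P$, a number $\theta>0$ and an integer $k$, let $\ell=\lfloor\theta k\rfloor$. Let $\Psi$ be an independent uniform binary matrix with $\ell$ rows, acting on a fixed binary encoding of $T^k$. Define the uniform source $P_k$ by

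$$S'=S^k,\qquad X'=X^k,\qquad T'=\big(\Psi,\Psi(T^k)\big).$$

**Theorem 4.** *Let $\gamma\in(0,1)$, $C_*=2+(2+\log|\mathcal T|)^4/\gamma^3$ and $V=\mathrm{Var}(\log P_T(T))$, where $\mathcal T$ is the alphabet of $T$.*

*(a) If $\underline H\ge\theta+2\gamma$, then $G^r_\epsilon(P_k)\le\frac25(\epsilon+r)+2C_*2^{-\gamma k/C_*}$ for all $\epsilon,r\ge0$.*

*(b) If $\overline H\le\theta-2\gamma$ and $\theta\le H(T)$, then $G^0_0(P_k)\ge\gamma k-2-\sqrt{kV}$.*

Appendix C gives the proof.

**Remark 2.** Hashing subtracts the baseline $H(T)-\theta$ from the utility. The leftover hash lemma alone does not give (a), because the encoder can correlate arbitrarily many blocks, while $k$ must be chosen without knowing how many.

*Proof of Theorem 1.* Take a subgroup test and rationals $v\in[0,1]$ and $\xi\in(0,1)$. We construct a source that satisfies (i) if $\mathrm{val}\ge v+\xi$ and (ii) if $\mathrm{val}\le v-\xi$. An algorithm separating (i) from (ii), run on a grid of values $v$, would then contradict Lemma 1.

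Take the source of Theorem 3 and put $\gamma=\kappa\xi\delta^M/5$. Choose $\delta$ so small that Theorem 2 applies and the error terms of Theorems 2 and 3 are each at most $\gamma$. This can be done effectively. Choose a rational $\theta$ within $\gamma$ of

$$H(T|S\oplus X)-\kappa\delta^M\big(v-\varphi(\mathcal K)\big).$$

The bits in $\mathcal O$ alone give $H(T|S\oplus X)\ge3m/4$ and $I(T;S\oplus X)\ge m/4$. Hence $0<\theta\le H(T)$ for small $\delta$.

If $\mathrm{val}\ge v+\xi$, then $\overline H\le\theta-3\gamma$. If $\mathrm{val}\le v-\xi$, then $\underline H\ge\theta+2\gamma$. Finally, search for $k$ such that $mk\ge m_0$ and

$$\gamma k-2-\sqrt{kV}>(mk)^{1-\eta},\qquad 2C_*2^{-\gamma k/C_*}<2^{-(mk)^{1-\eta}},$$

where we may assume that $\eta$ is rational. Every large $k$ works. By Theorem 4, the source $P_k$, which has $mk$ bits on each side, is as required. ∎

**Remark 3.** Theorem 1 concerns the limit (2) and sources with large alphabets. It does not prevent exact solutions for particular families. For example, the erasure task ($\tau=0$) has $G_0^0=m/4$, by (4) and Lemma 4 below.

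## V. Conclusion

We studied the trade-off between utility, statistical parity and compression when the agent does not observe the task. With access to the task, the limit is a minimum of three entropy expressions. Without it, one can decide whether the utility at zero budgets is positive, but no algorithm can distinguish exponentially small utility from utility $m^{1-\eta}$. This holds even for independent uniform $S$ and $X$, and allowing fixed positive budgets does not restore approximability. General design guarantees must therefore restrict either the source or the number of samples encoded together.

## Appendix A: Proof of Theorem 2

The inequality $\underline H\le\overline H$ follows from (4). For the other inequality, fix $n$ and $Q$. Let $N=mn$ and $W=(S^n,X^n)$, and let $\mathcal L$ and $\mathcal R$ index the bits of $S^n$ and $X^n$. We write bits as $\pm1$ inside expectations and as elements of $\mathbb F_2$ under linear maps. The letter $C$ denotes absolute constants.

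Let $A$ contain each index of $\mathcal L$ with probability $s$ and each index of $\mathcal R$ with probability $t$, independently of everything else. Put

$$f(s,t)=\tfrac1N\mathbb E_AH(W_A),\qquad f_0(s,t)=s+t-st.$$

As in the theory of EXIT functions [21],

$$N\partial_sf=\sum_{i\in\mathcal L}\mathbb E_AH(W_i|W_{A\setminus i}),\qquad -N\partial_s^2f=\sum_{i\ne i'\in\mathcal L}\mathbb E_AI(W_i;W_{i'}|W_{A\setminus\{i,i'\}}). \tag{5}$$

The same formulas hold for $t$, so $f$ is concave in each variable. Define the *excess*

$$D=f(\tfrac12,\tfrac12)-\tfrac34+\tfrac25\big(2-f(1,0)-f(0,1)\big).$$

**Lemma 4.** *We have $D\ge0$ and $|f-f_0|\le CD$ on $[0,1]^2$. Moreover, $|\partial_sf-(1-t)|\le CD$ for $s\in[\frac18,\frac78]$, and symmetrically for $\partial_tf$.*

*Proof.* Let $b$ be the bilinear function that agrees with $f$ at the four corners. Then $f-b$ is nonnegative and separately concave, so it is at most four times its value at the center. Direct substitution gives

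$$D=(f-b)(\tfrac12,\tfrac12)+\tfrac1{40}\big(2-f(1,0)-f(0,1)\big)+\tfrac14\Big(f(1,1)-\tfrac{f(1,0)+f(0,1)}2\Big).$$

All three terms are nonnegative, which proves the first two claims. The last follows by comparing the derivative of a concave function with its chords to $0$ and $1$. ∎

### A.1 Finding the matching

Suppose $D\le d\le\frac14$ with $d>0$, and let $K=\log(1/d)$. Let $\tilde W$ be $W$ with each bit flipped independently with probability $d$.

A *rule* reads $(A,\tilde W_A)$ and makes at most one claim for each $a\notin A$. A claim has the form "$W_a=\sigma$" or "$W_a=\sigma W_b$", with $\sigma=\pm1$. Given a perfect matching $\pi$, we call $a\notin A$ *served* if its claim is true and has the appropriate form: the first form if $\pi(a)\in A$, and the second form with $b=\pi(a)$ if $\pi(a)\notin A$.

**Lemma 5.** *There are $s,t\in[\frac14,\frac12]$, a rule, and a perfect matching $\pi$ that is a function of $\tilde W$ alone, such that the expected number of unserved indices outside $A$ is at most $CdK^3N$.*

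*Proof.* In this proof, $f$ refers to $\tilde W$. Its excess is at most $d+h(d)\le CdK$, so Lemma 4 holds with error $CdK$. Throughout, $(s,t)\in[\frac14,\frac12]^2$. Define

$$\mu_a(A)=\mathbb E[\tilde W_a|\tilde W_{A\setminus a}],\qquad \iota_a(A)=1-\log(1+\mu_a\tilde W_a),\qquad \imath_{ab}=\iota_a(A\setminus b)-\iota_a(A\cup b).$$

Thus $\iota_a$ is the surprisal of bit $a$, and $\imath_{ab}=\imath_{ba}$ is a conditional information density. Because of the flips, $|\mu_a|\le1-2d$ and $0\le\iota_a\le K$. We have $\mathbb E2^{-\imath_{ab}}=1$, and $e^{-u}-1+u\ge u^2/(2+K)$ for $u\le K$. Therefore

$$\mathbb E\,\imath_{ab}^2\le CK\,\mathbb E\,\imath_{ab}. \tag{6}$$

*Step 1: most bits are either known or unbiased.* This step uses the convexity behind Mrs. Gerber's lemma [22]. Let

$$\phi(\mu)=1-h\big(\tfrac{1+\mu}2\big)=\sum_{k\ge1}c_k\mu^{2k},\qquad c_k>0,\quad\sum_kc_k=1.$$

Let $U$ be $\tilde W_{\mathcal L}$ with each bit outside $A$ flipped again, independently, with probability $\frac14$. Concavity in $t$ gives

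$$\mathbb E_AH(U,\tilde W_{A\cap\mathcal R})\ge\mathbb E_A\big[(1-t)H(U)+tH(U,\tilde W_{\mathcal R})\big]\ge N\big[1+t(1-s)h(\tfrac14)-CdK\big].$$

Here we used $H(U)\ge H(\tilde W_{\mathcal L})$ and $H(U|\tilde W_{\mathcal R})\ge|\mathcal L\setminus A|\,h(\frac14)$. By subadditivity, the left side is at most

$$Nf(s,t)+(1-s)\sum_{i\in\mathcal L}\big(1-\mathbb E\phi(\mu_i/2)\big).$$

Hence the average of $\mathbb E\phi(\mu_i/2)$ over $i\in\mathcal L$ is at most $t\phi(\frac12)+CdK$. By (5), the average of $\mathbb E\phi(\mu_i)$ is $t+O(dK)$. On the other hand,

$$\phi(\mu/2)-\phi(\tfrac12)\phi(\mu)=\sum_{k<l}c_kc_l(4^{-k}-4^{-l})(\mu^{2k}-\mu^{2l})\ge\tfrac3{16}c_1c_2\,\mu^2(1-\mu^2).$$

Together with the symmetric argument for $\mathcal R$, this yields $\sum_a\mathbb E\mu_a^2(1-\mu_a^2)\le CdKN$.

Treating $|\mu|\le\frac12$ and $\frac12<|\mu|\le1-2d$ separately, we find

$$\mathbb E[\mathrm{dist}(\iota_a,\{0,1\})^2|\mu_a]\le CK^2\mu_a^2(1-\mu_a^2),\qquad|\mu^4-\phi(\mu)|\le CK\mu^2(1-\mu^2).$$

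Consequently,

$$\sum_a\mathbb E\,\mathrm{dist}(\iota_a,\{0,1\})^2\le CdK^3N,\qquad\chi(s,t):=\frac1N\sum_{i\in\mathcal L}\mathbb E\mu_i^4=t+O(dK^2). \tag{7}$$

*Step 2: surprisals are nearly affine in $A$.* Fix the value of $\tilde W$, and regard $F(A)=-\log P(\tilde W_A)$ as a function of the indicators $x_a=\mathbf 1\{a\in A\}$. Its first discrete derivatives are $\iota_a$, and its second derivatives are $-\imath_{ab}$.

Expand $F$ in the orthonormal product basis. For a set $B$ of indices, write $\alpha=|B\cap\mathcal L|$ and $\beta=|B\cap\mathcal R|$. Let $\Sigma$ be the sum of $\mathbb E_A\imath_{ab}^2$ over ordered pairs of distinct indices on the same side. Parseval's identity gives

$$\Sigma\ge\sum_B\big[\alpha(\alpha-1)+\beta(\beta-1)\big]\hat F(B)^2.$$

For $i\in\mathcal L$ and $j\in\mathcal R$, let $J_{ij}=\mathbb E_A\imath_{ij}$, and define

$$\lambda_i=\mathbb E_A\iota_i-\sum_jJ_{ij}(x_j-t),\qquad\lambda_j=\mathbb E_A\iota_j-\sum_iJ_{ij}(x_i-s).$$

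Then

$$\sum_{i,j}\mathrm{Var}_A(\imath_{ij})+\sum_a\mathbb E_A(\iota_a-\lambda_a)^2\le C\Sigma. \tag{8}$$

Indeed, only sets $B$ with $\max(\alpha,\beta)\ge2$ contribute to the left side. Their weight is at most $C(\alpha\beta+\alpha+\beta)$, which is at most a constant times $\alpha(\alpha-1)+\beta(\beta-1)$.

Put

$$e_a=\mathbb E_A\mathrm{dist}(\iota_a,\{0,1\})^2+\mathbb E_A(\iota_a-\lambda_a)^2,\qquad\mathcal E=\Sigma+\sum_ae_a,\qquad\rho=-\partial_s^2f-\partial_t^2f\ge0.$$

By (5)–(8),

$$\mathbb E\,\mathcal E\le CN(dK^3+K\rho). \tag{9}$$

*Step 3: a partial matching.* Keep $\tilde W$ fixed. By Lemma 3, both $\lambda_a$ and $\iota_a$ are within squared $L^2$ distance $Ce_a$ of some $u_a\in\{0,1,x_b,1-x_b\}$, with $b$ on the other side. So row or column $a$ of $J$ is within squared distance $Ce_a$ of zero or of a signed unit coordinate vector.

Call $a$ *regular* if $e_a\le c_0$, where $c_0$ is a small absolute constant. Let $\mathcal M$ consist of the pairs $(i,j)$ of regular indices with $|J_{ij}|\ge\frac12$. A regular row or column has at most one such entry, and the squares of its other entries sum to at most $Ce_a$. In an irregular row or column, all the squares sum to at most $Ce_a$. Thus $\mathcal M$ is a partial matching, and by (8),

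$$\sum_{(i,j)\notin\mathcal M}\mathbb E_A\imath_{ij}^2\le C\mathcal E. \tag{10}$$

For $(i,j)\in\mathcal M$, the pair $(u_i,u_j)$ is either $(1-x_j,1-x_i)$ or $(x_j,x_i)$. In the second case, Markov's inequality gives a set $A$ avoiding $i,j$ with $\iota_i(A),\iota_j(A)\le0.01$ and $\iota_i(A\cup j)\ge0.99$. The first two inequalities give the true value of the pair a posterior probability above $0.98$, which contradicts the third. Hence, whenever $a$ and $b$ are matched in $\mathcal M$,

$$\mathbb E_A\big(\iota_a(A\setminus b)-1\big)^2+\mathbb E_A\,\iota_a(A\cup b)^2\le Ce_a. \tag{11}$$

*Step 4: the matching is nearly perfect.* Write $\mu=\mu_i(A\setminus j)$ and $\mu'=\mu_i(A\cup j)$. Differentiating (7) and using the martingale identity $\mathbb E[\mu^3(\mu'-\mu)]=0$, we get

$$N\partial_t\chi=\sum_{i,j}\mathbb ER_{ij},\qquad R_{ij}=\mu'^4-\mu^4-4\mu^3(\mu'-\mu).$$

The quantity $\mu_i\tilde W_i=2^{1-\iota_i}-1$ is Lipschitz in $\iota_i\ge0$. Therefore

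$$R_{ij}\le6(\mu'-\mu)^2\le C\imath_{ij}^2,\qquad R_{ij}\le1+8|\mu|^3\le1+C\big(\iota_i(A\setminus j)-1\big)^2.$$

Use the first bound outside $\mathcal M$ and the second on $\mathcal M$. By (9)–(11),

$$0\le1-\mathbb E|\mathcal M|/N\le1-\partial_t\chi+C(dK^3+K\rho).$$

Over the square $[\frac14,\frac12]^2$, the average of $\partial_t\chi$ is $1+O(dK^2)$ by (7), and the average of $\rho$ is $O(dK)$ by Lemma 4. We can therefore fix $(s,t)$ such that

$$1-\mathbb E|\mathcal M|/N+K\rho\le CdK^3.$$

Then $\mathbb E\,\mathcal E\le CdK^3N$. Extend $\mathcal M$ to a perfect matching $\pi$ in some fixed way.

*Step 5: the rule.* If $|\mu_a|\ge0.9$, claim that $W_a$ is the sign of $\mu_a$. Otherwise, if exactly one $b\notin A$ on the other side has $|\mathbb E[\tilde W_a\tilde W_b|\tilde W_A]|\ge0.9$, claim that $W_aW_b$ is the sign of this expectation.

With $b=\pi(a)$, discard $a$ in any of the following cases:

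- $a$ is not covered by $\mathcal M$;
- $a$ or $b$ was flipped;
- one of $|\iota_a(A\setminus b)-1|$, $|\iota_b(A\setminus a)-1|$ and $\iota_a(A\cup b)$ exceeds $0.01$;
- $b\notin A$, and some other $b'\notin A$ on the side of $b$ has $|\mathrm{Cov}(\tilde W_b,\tilde W_{b'}|\tilde W_A)|\ge\frac12$.

The expected numbers of discarded indices are at most $CdK^3N$, $4dN$, $C\,\mathbb E\mathcal E$ and $CN\rho$, respectively. The third bound uses (11), and the fourth uses (5) and Pinsker's inequality.

Every remaining $a\notin A$ is served. If $b\in A$, then $\mu_a\tilde W_a\ge0.98$. If $b\notin A$, the true values of $\tilde W_a$ and $\tilde W_b$ each have posterior probability within $0.004$ of $\frac12$, and the true pair has probability at least $0.493$. Hence $|\mu_a|,|\mu_b|\le0.01$, and the conditional correlation has the correct sign and modulus at least $0.95$. A second candidate $b'$ would have covariance of modulus at least $0.8$ with $b$, which is excluded. ∎

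### A.2 Completing the proof

Let $\Lambda$, $\mathcal O$ and $\mathcal O^+$ now refer to all $n$ samples, and let $f$ again refer to $W$. Assume $\tau\le\frac14$, and write $f^+$ and $f_0^+$ for the values at $(\frac12+\tau,\frac12+\tau)$. For a perfect matching $\pi$, let $k_\pi$ be the dimension of

$$\mathcal V_\pi=\{v\in\mathbb F_2^{\mathcal O^+}:\ \Lambda v=0,\ \ v_a=v_{\pi(a)}\text{ whenever }a,\pi(a)\in\mathcal O^+\}.$$

On average, $Nf_0^+$ pairs meet $\mathcal O^+$. Thus, for the uniform source,

$$n\overline H\le H(T^n|Y_\pi)=nH(\Omega)+Nf_0^+-\mathbb Ek_\pi. \tag{12}$$

Suppose first that $D\le d\le\frac14$. Thin $\mathcal O$ independently to obtain the set $A$ of Lemma 5. Let $\mathcal Z$ consist of $\Omega^n,A,\mathcal O,\mathcal O^+$ and the flips on $A$. It is independent of $W$, so

$$H_Q(T^n)=nH(\Omega)+Nf^+-H(W_{\mathcal O^+}|\Lambda W,\mathcal Z). \tag{13}$$

We bound the last term by describing $W_{\mathcal O^+}$. All claims can be computed from $(\Lambda W,\mathcal Z)$. Let $\mathcal U$ be the set of unserved indices in $\mathcal O^+\setminus\mathcal O$. Being served depends only on $(W,\tilde W,A)$. Hence

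$$\beta_a:=\Pr(a\in\mathcal U\mid a\in\mathcal O^+\setminus\mathcal O)=\Pr(a\text{ is unserved}\mid a\notin A),$$

and the average of the $\beta_a$ is at most $CdK^3$. By concavity,

$$H(\mathcal U,W_{\mathcal U}|\mathcal Z)\le\tau\sum_a\big(h(\beta_a)+\beta_a\big)\le C\tau dK^4N.$$

Now consider the vectors on $\mathcal O^+$ that agree with $\Lambda W$, with $W_{\mathcal U}$, and with those claims of indices in $\mathcal O^+\setminus(\mathcal O\cup\mathcal U)$ that involve only $\mathcal O^+$. They form a known affine space containing $W_{\mathcal O^+}$.

The direction of this space lies in $\mathcal V_{\pi(\tilde W)}$. Indeed, a vector $v$ in the direction satisfies $\Lambda v=0$ and vanishes on $\mathcal O\cup\mathcal U$. If a matched pair $\{a,b\}\subseteq\mathcal O^+$ has $a\notin\mathcal O\cup\mathcal U$, then the claim of $a$ gives $v_a=v_b$ when $b\notin A$, and $v_a=0=v_b$ when $b\in A$.

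Since $\pi(\tilde W)$ is independent of $(\Omega^n,\mathcal O^+)$, we conclude that

$$H(W_{\mathcal O^+}|\Lambda W,\mathcal Z)\le\max_\pi\mathbb Ek_\pi+C\tau dK^4N.$$

Lemma 4 gives $f^+\ge f_0^++f(\frac12,\frac12)-\frac34-C\tau D$. Combining this with (12) and (13), we obtain

$$H_Q(T^n)+\tfrac25\Delta_Q(S^n)+\tfrac25\Delta_Q(X^n)\ge n\overline H+N\big[D-C\tau D-C\tau dK^4\big]. \tag{14}$$

Let $d_0=2^{-c\tau^{-1/4}}$, with $c$ so small that $C\tau\log^4(1/d_0)\le\frac12$. For small $\tau$ we have $d_0\le\frac14$ and $C\tau\le\frac12$.

If $D\le\frac14$, take $d=\max(D,d_0)$. The bracket in (14) is then at least $(D-d)/2\ge-d_0$.

If $D>\frac14$, omit $A$ and the flips from $\mathcal Z$, and bound the last term of (13) by $2\tau N$. The bracket becomes $D-C\tau D-2\tau$, which is nonnegative for small $\tau$. ∎

## Appendix B: Proof of Theorem 3

Constants in $O(\cdot)$ are computable from the test and do not depend on $n$ or $\pi$. The symbol "const" denotes a quantity that does not depend on $n$ or $\pi$. Permutations act on the right.

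*Colors and relators.* For each generator $g$, introduce two *hub* colors $g$ and $g^{-1}$. For each word $w=l_1\cdots l_j$ in $\mathcal K$, introduce colors $y_{w,1},\dots,y_{w,j}$ and $z_w$. Number the colors $1,\dots,m$. The *relators* are the cyclic sequences

$$(g,g^{-1}),\qquad(l_p^{-1},y_{w,p}),\qquad(y_{w,1},\dots,y_{w,j},z_w).$$

Form a multigraph $\Gamma$ on the colors. A relator of length $q$ contributes a directed cycle of $q$ new edges, each of weight $1/q$.

Ignoring directions, every cycle of $\Gamma$ has weight at least $1$, with equality only for the relators. Indeed, a cycle through a hub uses two edges of weight $\frac12$, and a cycle avoiding the hubs is a word relator. Let $M\ge2m$ be a multiple of every relator length $q$, with $M/q\ge3$.

*The task.* The bits of $S$ and $X$ are indexed by colors. Using independent coins, the task shows the following values, and $\Omega$ records which ones are shown.

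1. Each of $S_c$ and $X_c$ is shown with probability $\alpha_c=\frac12+c\delta$.
2. For each edge $c\to c'$ of weight $1/q$, the parity $X_c+S_{c'}$ is shown with probability $\delta^{M/q}$.
3. For each $B\subseteq\mathcal K$, provided that item 1 shows no bit of any color $z_w$, the parity $\sum_{w\in B}(S_{z_w}+X_{z_w})+\sum_{w\notin B}S_{z_w}$ is shown with probability $\kappa a_B\delta^M$.

The rationals $\kappa>0$ and $a_B\ge0$ are chosen below.

Realize each coin in items 2 and 3 as a conjunction of independent coins of probability $O(\delta)$, one for each bit in the parity. Let $\mathcal O^+$ contain the bits that are shown in item 1 or have a successful coin, padded independently to a common density. Obtain $\mathcal O$ by thinning the bits shown in item 1. This shows that the task is $O(\delta)$-perturbed.

Given $Y_\pi$, each matched pair is one uniform binary variable. Call it *hidden* if item 1 shows neither of its bits. Let $n\Phi(\pi)$ be the expected number of hidden variables minus the expected rank of the shown parities on them. Then

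$$\tfrac1nH(T^n|Y_\pi)=H(\Omega)+m-\Phi(\pi). \tag{15}$$

*Step 1: optimal matchings preserve colors.* The expected number of hidden variables is

$$n\sum_c(1-\alpha_c)^2-\frac12\sum_{\text{pairs}}(\alpha_c-\alpha_{c'})^2,$$

where $c,c'$ are the two colors of a pair. Suppose $\nu$ pairs join different colors, and rematch their bits within colors. This number rises by at least $\nu\delta^2/2$. The expected rank changes by $O(\nu\delta^3)$, since only parities involving these $2\nu$ bits are affected.

For small $\delta$, we may therefore assume that $S_{c,i}$ is matched to $X_{c,i\pi_c}$, for permutations $\pi_c$ of the samples. We denote this variable by $(c,i)$.

*Step 2: the effect of item 3.* Let $\Phi_0$ be the value of $\Phi$ without item 3. A shown parity that is nonzero on the hidden variables adds one to the rank, unless it shares a variable with another shown parity. For each parity of item 3, this exception has probability $O(\delta^{M+3})$.

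Let $B_i=\{w:i\pi_{z_w}=i\}$. The proviso of item 3 holds at sample $i$ with probability $4^{-|\mathcal K|}+O(\delta)$. Given this, the term of $w$ in parity $B$ vanishes on the hidden variables with the following probability, up to $O(\delta)$:

| | $w\in B_i$ | $w\notin B_i$ |
|---|---|---|
| $w\in B$ | $1$ | $1/4$ |
| $w\notin B$ | $0$ | $1/2$ |

These events are independent across $w$. So the parity vanishes with probability $\psi_B(B_i)+O(\delta)$, where

$$\psi_B(B')=\mathbf 1\{B'\subseteq B\}\,4^{-|B\setminus B'|}\,2^{-|\mathcal K\setminus B|}.$$

The functions $\psi_B$ form a basis by triangularity, and $\sum_B(3/2)^{|\mathcal K\setminus B|}\psi_B\equiv1$. We can therefore choose rationals $a_B\ge0$ with $4^{-|\mathcal K|}\sum_Ba_B\psi_B=\varphi+\text{const}$. With this choice,

$$\Phi=\Phi_0+\text{const}+\kappa\delta^M\frac1n\sum_i\varphi(B_i)+O(\delta^{M+1}). \tag{16}$$

*Step 3: the effect of item 2.* The parity of an edge $c\to c'$ joins the variables $(c,i)$ and $(c',i\pi_c)$. These links form an $n$-fold cover of $\Gamma$. Its vertices are hidden independently, with probabilities $p_c=(1-\alpha_c)^2$. The quantity $n\Phi_0$ is the expected number of components of shown links all of whose vertices are hidden.

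Let $u(F)$ be this expectation when the set of shown links is $F$, and let $\hat u(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}u(F')$. Möbius inversion gives

$$n\Phi_0=\sum_F\hat u(F)\,\delta^{M\,\mathrm{wt}(F)}.$$

The empty set contributes $n\sum_cp_c$. For nonempty $F$, we have $\hat u(F)=0$ unless $F$ is connected. Also $|\hat u(F)|\le2^{|F|}$, because one link changes the count by at most one. There are at most $n\,O(1)^j$ connected sets with $j$ links. Hence the sets of weight greater than $1$ contribute $O(n\delta^{M+1})$.

Let $F$ be connected with weight at most $1$. A cycle in $F$, or a path between two vertices of the same color, projects to a closed non-backtracking walk in $\Gamma$. In that case $F$ must be a lift of one turn around a relator, and it is either a cycle or an open path. Otherwise, $F$ is one of exactly $n$ lifts of a subtree of $\Gamma$, and these lifts contribute $n\cdot\text{const}$.

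For a relator $\varrho=(c_1,\dots,c_q)$, let $n_\varrho$ be the number of fixed points of $\pi_{c_1}\cdots\pi_{c_q}$, and let $\Pi=\prod_{c\in\varrho}p_c$. The relator has $n_\varrho$ closed lifts, and $n-n_\varrho$ open lifts from each of its $q$ colors.

The number $\hat u(F)$ is the coefficient of the product of all link indicators in the multilinear expansion of $u$. Only components that meet every link of $F$ contribute to it. For a cycle, these are the full vertex set, with coefficient $1-q$, and the arcs that miss one vertex, with coefficient $1$. For a path, they are the intervals containing all interior vertices. Thus

$$\hat u(\text{cycle})=\Pi\Big(1-q+\sum_{c\in\varrho}\frac1{p_c}\Big),\qquad\hat u(\text{path from }c)=\Pi\,\frac{(1-p_c)^2}{p_c}.$$

Replacing $q$ paths by one cycle therefore gains $\Pi(1+q-\sum_cp_c)=b_\varrho+O(\delta)$, where $b_\varrho=4^{-q}(1+3q/4)>0$. Together with (16), this gives

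$$\Phi=\text{const}+\delta^M\Big[\kappa\,\frac1n\sum_i\varphi(B_i)-\sum_\varrho b_\varrho\Big(1-\frac{n_\varrho}n\Big)\Big]+O(\delta^{M+1}). \tag{17}$$

*Step 4: optimization.* Let $\sigma(g)=\pi_g$, and let $L$ be the total length of the words. By the triangle inequality for the Hamming distance between permutations, $B_i$ differs from $\{w:\sigma(w)\text{ fixes }i\}$ for at most $L\sum_\varrho(n-n_\varrho)$ samples $i$.

Choose $\kappa=\min_\varrho b_\varrho/L$. The bracket in (17) is then at most $\kappa\,\mathrm{val}(\sigma)$. Equality holds when all relators are satisfied everywhere, and every $\sigma$ extends to such a tuple of permutations. So the supremum of the bracket is $\kappa\,\mathrm{val}$.

For $n=1$, we have $Y_\pi=S\oplus X$, and the bracket equals $\kappa\varphi(\mathcal K)$. Subtracting the two values and using (15) proves the theorem. ∎

## Appendix C: Proof of Theorem 4

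Write $W=(S,X)$ and $C_1=C_*-2$. We first extend (3) to tasks that are not drawn exactly from the channel.

**Lemma 6.** *For any joint law of $(W^j,T^j)$, let $\Delta_T=D(P_{T^j|W^j}\|P_{T|W}^{\otimes j}\,|\,P_{W^j})$. Then*

$$H(T^j)+\tfrac25\Delta(S^j)+\tfrac25\Delta(X^j)+C_1\Delta_T\ge j(\underline H-\gamma).$$

*Proof.* Apply Lemma 2 conditionally on $W^j$. This gives a true channel output $\tilde T^j$ that differs from $T^j$ in an expected fraction $q\le\sqrt{\Delta_T/j}$ of the letters. By Fano's inequality,

$$\tfrac1j\big(H(\tilde T^j)-H(T^j)\big)\le h(q)+q\log|\mathcal T|\le(2+\log|\mathcal T|)\sqrt q\le\gamma+C_1q^2.$$

Now apply the definition of $\underline H$ to $\tilde T^j$. ∎

*Proof of (a).* Take $n$ samples of $P_k$, and give their data an arbitrary law $Q$. Let $U_i\in\mathcal T^k$ be the task block before hashing, and let $Z_i=\Psi_i(U_i)$. For $A\subseteq\{1,\dots,n\}$, let $Q_A$ be the law of $U_A$.

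Two different blocks collide with probability $2^{-\ell}$. As in distributed versions of the leftover hash lemma [23], [24], we classify a competing sequence by the set $A$ on which it agrees with $U^n$. Jensen's inequality then gives

$$n\ell-H(Z^n|\Psi^n)\le\mathbb E\log\sum_AQ_A(U_A)\,2^{\ell|A|}. \tag{18}$$

Given $U^n$, draw a random set $A$ with probability proportional to the terms of this sum. The right side of (18) equals

$$H(A|U^n)+\ell\,\mathbb E|A|+\mathbb E\log Q_A(U_A)\le H(A)+\ell\,\mathbb E|A|-H(U_A|A),$$

since cross-entropy is at least entropy.

For each value of $A$, apply Lemma 6 to the $k|A|$ letters in those blocks, under the conditional law given $A$. On average, the deficiency of their $S$-bits is at most $\Delta_Q(S^{nk})+H(A)$, and likewise for $X$. By data processing and convexity, the average of $\Delta_T$ is at most $I(A;U^n|W^{nk})\le H(A)$. Writing $\Delta_Q=\Delta_Q(S^{nk})+\Delta_Q(X^{nk})$, we obtain

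$$H(U_A|A)\ge k(\underline H-\gamma)\mathbb E|A|-\tfrac25\Delta_Q-(C_1+1)H(A).$$

Since $\ell\le k(\underline H-2\gamma)$, it follows that

$$n\ell-H(Z^n|\Psi^n)\le\tfrac25\Delta_Q+C_*H(A)-\gamma k\,\mathbb E|A|\le\tfrac25\Delta_Q+nC_*\log\big(1+2^{-\gamma k/C_*}\big).$$

The last step is the Gibbs inequality $H(A)-\beta\,\mathbb E|A|\le n\log(1+2^{-\beta})$.

For any representation $Y$, the matrices $\Psi^n$ are independent of $(Y,U^n)$. Therefore $I(Y;T'^n)\le n\ell-H(Z^n|\Psi^n,Y)$. Apply the bound above to each posterior law given $Y$. The average of $\Delta_Q$ is $I(Y;S^{nk})+I(Y;X^{nk})\le n(\epsilon+r)$, and $\log(1+x)\le2x$. This proves (a).

*Proof of (b).* Apply the collision bound to one block under the true law $P_U$. Since $\ell\le kH(T)$,

$$H(Z|\Psi)\ge-\mathbb E\log\big(P_U(U)+2^{-\ell}\big)\ge\mathbb E\min\{\ell,-\log P_U(U)\}-1\ge\ell-1-\sqrt{kV}.$$

Choose $n$ and $\pi$ with $H(T^n|Y_\pi)\le n(\theta-\gamma)$. On the $nk$ letters that form $n$ samples of $P_k$, let $Y$ consist of $k$ copies of this design. Then $Y$ meets both constraints with $\epsilon=r=0$, and

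$$I(Y;T'^n)\ge nH(Z|\Psi)-H(T^{nk}|Y)\ge n\big(\gamma k-2-\sqrt{kV}\big).\qquad∎$$
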